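# Exact Worst-Case Limits of Calibration for Ensemble-Based Debiasing Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble-based debiasing methods divide out the prediction of a bias-only model, and calibrating that model is known to help. In this paper, we determine how far this step can be improved when the bias-only model may miss part of the bias. We assume balanced labels, conditionally independent signal and bias, and a bias-only model with finitely many outputs, each possible under every label. We consider all methods that predict from the exact training posterior and the bias-only output, and we measure their worst-case errors as multiples of the Bayes error of the signal. When the relation between the label and the bias-only output shifts, perfect calibration attains the factor 2. No deterministic method does better, whereas the optimal randomized factor is 3/2. For any number of classes, we find the exact trade-off between this factor and each of two others: in-distribution error, and disagreement with the signal-only predictor. For disagreement, perfect calibration has the same worst case as no debiasing, and an optimal deterministic method is calibration followed by temperature 2. We also give examples in which classwise calibration, temperature scaling and Dirichlet calibration leave unbounded factors.

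## 1 Introduction

Classifiers often rely on features whose correlation with the label does not survive a change of dataset, such as word overlap in natural language inference [5]. *Ensemble-based debiasing* (EBD) methods [2, 3, 4] train a *bias-only model* on these features and use its output to adjust the target of a *main model*. If the bias-only model is exact, the optimal main model uses only the signal.

Xiong et al. [1] studied inexact bias-only models. For two classes, they proved that debiasing performance declines with the calibration error once that error passes a threshold. They then inserted a calibration stage between the two training stages, obtaining the MoCaD framework. Their threshold depends on how much the true label probability varies among inputs with the same bias-only output. We call this variation the *residual bias*. A calibrator neither sees nor removes it. It has therefore remained unclear what calibration guarantees, and whether a different middle stage or ensembling strategy would guarantee more.

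In this paper, we answer both questions in the population model of [1], for any number $K$ of balanced classes. We fix the joint law of the label and the bias-only output, which is all that a calibrator observes. We then take the worst case over the signal and the residual bias. Errors are compared with the Bayes error $R$ of the signal, and the worst ratio is called a *factor*. Out-of-distribution error refers throughout to shifts in the relation between the label and the bias-only output.

Our main contributions are as follows.

- We compute the out-of-distribution, in-distribution and debiasing factors of EBD exactly, for every calibrator (Theorem 1). We show that small classwise calibration error, the measure used in [1], does not control them (Propositions 1 and 2).
- We prove matching lower and upper bounds over all methods that predict from the training posterior and the bias-only output (Theorem 2). The optimal out-of-distribution factor is 2 for deterministic methods and 3/2 for randomized ones, and we obtain its full trade-off with each of the other factors. In the debiasing measure of [1], an optimal deterministic method uses the *square root* of the calibrated probabilities (Corollary 1).
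- For the same methods, we find the exact minimax worst-group error at a fixed noise level, whenever that error is at most 1/2 (Theorem 3). It exceeds the worst-class error of the signal by a factor linear in $K$.

## 2 Related Work

**Ensemble-based debiasing.** The closest work is [1], whose model and debiasing measure we adopt. Its results concern monotonicity and individual inputs, and do not bound the error relative to $R$. Liu et al. [8] show that correcting logits by group priors is Fisher consistent for group-balanced accuracy. Our upper bound of 2 refines that observation class by class. Puli et al. [9] introduce the family of shifts that we use, with our bias-only output in the role of their nuisance. Chen et al. [10] give a sufficient condition for spurious-free prediction when the reference model is ideal. We know of no earlier determination of the optimal factors with an incomplete bias-only model.

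**Decisions from calibrated predictions.** Perez-Lebel et al. [11] bound the regret that remains after calibration in terms of grouping loss. Kiyani et al. [12] derive minimax decisions from partially calibrated forecasts. In both works the forecast is acted on, and acting on the calibrated forecast is optimal among policies based on it. In EBD the forecast is divided out, and this optimality can fail. Worst cases over conditionally independent signals also appear in robust forecast aggregation [20].

**Approximation factors.** Comparing an error with a multiple of the Bayes error goes back to Cover and Hart [13]. Randomization improves the guarantee of Razaviyayn et al. [14] in a different minimax classification problem. Our trade-off is modeled on the consistency–robustness trade-offs of online algorithms [15]. Corollary 1 uses the fact that half the log-odds minimizes the exponential loss [16]. Laplace noise on a log-likelihood ratio, which appears in Section 5.3, is familiar from private testing [17].

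## 3 Formalization of the Problem

The label $Y$ is uniform on $K\ge2$ classes. The input $X=(X^S,X^B)$ consists of signal and bias features, which are independent given $Y$. All variables take finitely many values. The *intrinsic predictor* is $Y^S=\arg\max_k\mathbb P(Y=k\mid X^S)$, and its error is $R=\mathbb P(Y^S\ne Y)$. Ties may be broken by any function of $X^S$; our lower-bound constructions have none.

The bias-only model outputs $C=f_B(X^B)$, whose values we call *cells*. We assume that there are at least two cells and that

$$P_k(c):=\mathbb P(C=c\mid Y=k)>0\quad\text{for all }k,c.$$

The family $(P_k)$ is the *profile* of the bias-only model. It is fixed and known. The perfectly calibrated output is $b_k(c)=P_k(c)/\sum_iP_i(c)$. An *instance* is any distribution as above with the given profile and $R>0$.

For an input $x$ in cell $c$, let $\ell_k(x)=\mathbb P(X=x\mid Y=k,C=c)$. Then $\mathbb P(Y=k\mid X=x)\propto P_k(c)\ell_k(x)$. Given the cell, knowing the posterior is thus the same as knowing $\ell(x)$ up to scale.

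**Definition 1.** A *rule* $\pi$ assigns a distribution $\pi(c,\ell)$ on labels to each cell $c$ and each nonzero $\ell\in\mathbb R_{\ge0}^K$, and is invariant under rescaling of $\ell$. Its prediction $\tilde Y$ is drawn from $\pi(C,\ell(X))$. The rule is *deterministic* if it always returns a point mass. It may depend on the profile, but not otherwise on the instance.

Suppose that a calibrator turns cell $c$ into a positive probability vector $q(c)$. With PoE, DRiFt or Inverse-Reweight, the optimal main model is proportional to $\mathbb P(Y\mid X)/q$ [1, Section 3]. It therefore follows the rule

$$\pi^q:\quad\text{predict }\arg\max_k P_k(c)\ell_k/q_k(c),$$

with ties broken in any fixed way. Uniform $q$ means no debiasing. More generally, take any per-example loss that depends on the prediction, the label and the bias-only output. Its population minimizer, with a fixed selection among minimizers, is a rule.

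Write $\mathrm{err}(y,c)=\mathbb P(\tilde Y\ne y\mid Y=y,C=c)$. We study three errors:

$$\mathrm{Out}=\frac1K\sum_y\max_c\mathrm{err}(y,c),\qquad \mathrm{In}=\mathbb P(\tilde Y\ne Y),\qquad \mathrm{Deb}=\mathbb P(\tilde Y\ne Y^S).$$

Here $\mathrm{Out}$ is the largest error over label-balanced test distributions that change $\mathbb P(C\mid Y)$ and keep $\mathbb P(X\mid Y,C)$. The intrinsic predictor has error $R$ on all of them. $\mathrm{In}$ is the usual in-distribution error, and $1-\mathrm{Deb}$ is the debiasing performance of [1].

**Definition 2.** The *factors* $F_{\rm out}(\pi)$, $F_{\rm in}(\pi)$ and $F_{\rm deb}(\pi)$ are the suprema of $\mathrm{Out}/R$, $\mathrm{In}/R$ and $\mathrm{Deb}/R$ over all instances.

The *certainty* of an instance is $\min_{x^s}\max_k\mathbb P(Y=k\mid X^S=x^s)$, as in [1]. The proofs show that Theorems 1 and 2 are unchanged if we allow only instances of certainty at least $\alpha$, for any fixed $\alpha<1$.

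## 4 Analysis of the Calibration Stage

In this section, we first compute the factors of an arbitrary calibrator. We then apply the result to the calibrators and the calibration measure of [1].

### 4.1 Theoretical Analysis

**Theorem 1.** *For every profile and every positive $q$,*

$$F_{\rm out}(\pi^q)=1+\max_{c}\max_{y\ne j}\frac{b_j(c)/q_j(c)}{b_y(c)/q_y(c)},$$

$$F_{\rm in}(\pi^q)=\max_{y\ne j}\mathbb E\Big[\max\Big\{1,\frac{q_y(C)}{q_j(C)}\Big\}\,\Big|\,Y=j\Big],$$

$$F_{\rm deb}(\pi^q)=1+\max_{y\ne j}\mathbb E\Big[\frac{q_y(C)}{q_j(C)}\,\Big|\,Y=j\Big].$$

The right-hand sides involve only the observable law of $(C,Y)$. The first formula is a worst-case counterpart of [1, Theorem 1] with no threshold. The factor increases strictly with the largest miscalibration of the odds, and $q=b$ is its unique minimizer.

Let $\mathrm{TV}=\max_{y\ne j}\sum_c(P_y(c)-P_j(c))_+$. Perfect calibration gives

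$$(F_{\rm out},F_{\rm in},F_{\rm deb})=(2,\;1+\mathrm{TV},\;2).$$

Uniform $q$ also gives $F_{\rm deb}=2$. In the debiasing measure of [1], perfect calibration and no debiasing thus have the same worst case.

### 4.2 Analysis of Existing Calibrators

A model is *classwise calibrated* if $\mathbb P(Y=k\mid q_k(C))=q_k(C)$ for each $k$. Equivalently, its classwise expected calibration error (ECE) [7] is zero.

**Proposition 1.** *Every positive classwise calibrated $q$ has $F_{\rm deb}(\pi^q)\le K$. For each $K\ge3$, there are profiles and classwise calibrated models along which $F_{\rm deb}\to K$ and $F_{\rm out}\to\infty$.*

**Proposition 2.** *There is a sequence of binary bias-only models with four cells for which $F_{\rm deb}\to9/5$ before calibration. After temperature scaling [6] or Dirichlet calibration [7], fitted by population cross-entropy, the ECE tends to $0$ and $F_{\rm deb}\to\infty$. The Dirichlet fit may include its off-diagonal and intercept penalty.*

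In both examples, rare events with badly estimated odds carry little weight in the ECE but determine the factor.

## 5 The Limits of the Three-Stage Framework

We now optimize over all rules, so that the calibrator and the ensembling strategy may both change.

### 5.1 The Optimal Trade-off

**Theorem 2.** *Fix any profile and any finite $\Gamma$. A rule with $F_{\rm out}\le1+\Gamma$ exists if and only if $\Gamma\ge\frac12$. A deterministic one exists if and only if $\Gamma\ge1$. Within these ranges, the minimum of each other factor subject to $F_{\rm out}\le1+\Gamma$ is as follows.*

*(i) Over all rules, the minima of $F_{\rm in}$ and of $F_{\rm deb}$ both equal*

$$1+\max_{y\ne j}\sum_c\frac{(P_y(c)-\Gamma P_j(c))_+^2}{4\Gamma P_y(c)}.$$

*(ii) Over deterministic rules, the minimum of $F_{\rm in}$ equals*

$$1+\max_{y\ne j}\sum_c\Big(\frac{P_y(c)}{\Gamma}-P_j(c)\Big)_+.$$

*(iii) Over deterministic rules, the minimum of $F_{\rm deb}$ equals*

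$$1+\max_{y\ne j}\ \min_{u_c\in[1/\Gamma,\,\Gamma]}\ \max\Big\{\sum_cP_y(c)u_c,\ \sum_c\frac{P_j(c)}{u_c}\Big\}.$$

The minima are attained by explicit rules, which may differ between $F_{\rm in}$ and $F_{\rm deb}$.

Taking $\Gamma=1$ shows that perfectly calibrated EBD cannot be improved deterministically without raising its out-of-distribution factor. Every deterministic rule with $F_{\rm out}=2$ has $F_{\rm in}\ge1+\mathrm{TV}$ and $F_{\rm deb}\ge2$.

Randomization improves on this. At the same value $F_{\rm out}=2$, it lowers either of the other factors to at most $1+\mathrm{TV}/4$. Alternatively, a single rule makes all three factors at most $3/2$ (Section 5.3).

### 5.2 The Optimal Temperature

If only the debiasing measure of [1] matters, we can drop the constraint on $F_{\rm out}$.

**Corollary 1.** *Every deterministic rule satisfies*

$$F_{\rm deb}\ge1+\max_{y\ne j}\sum_c\sqrt{P_y(c)P_j(c)}.$$

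*Equality holds for $\pi^q$ with $q_k\propto\sqrt{b_k}$.*

The optimal model is thus the calibrated one at temperature 2, whatever the profile and the number of classes. Its factor is strictly below 2 whenever the laws $P_k$ are distinct. This is a worst-case statement. On an instance without residual bias, $q=b$ recovers the intrinsic predictor, and temperature 2 need not.

### 5.3 Worst-Group Error at a Fixed Noise Level

Let $L=\ell/\sum_k\ell_k$, which is the output of the optimal main model trained with $q=b$. Define $\pi^\star$ to predict each label $k$ with probability at least $G(L_k)$, where

$$G(p)=\frac{p}{2(1-p)}\ \ \text{for }p\le\tfrac12,\qquad G(p)=1-\frac{1-p}{2p}\ \ \text{for }p\ge\tfrac12.$$

These probabilities sum to at most one (Appendix E), and the remainder goes to $\arg\max_kL_k$. For two classes, $\pi^\star$ adds standard Laplace noise to the logit of the main model. It requires no retraining.

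**Theorem 3.** *The rule $\pi^\star$ has $F_{\rm out}=3/2$ and $F_{\rm in},F_{\rm deb}\le3/2$. Further, let $0<\rho<\frac12$ and suppose that*

$$V:=\frac{K+1}{2}\rho-\frac{\rho^2}{2(K-1)(1-\rho)}\le\frac12.$$

*Let $W(\pi)$ be the supremum of $\max_{y,c}\mathrm{err}(y,c)$ over instances in which $Y^S$ has error at most $\rho$ on every class. Then*

$$\min_\pi W(\pi)=W(\pi^\star)=V,\qquad\min_qW(\pi^q)=W(\pi^b)=K\rho.$$

The condition $V\le\frac12$ holds for all $\rho<\frac12$ when $K=2$, and for $\rho\le1/(K+1)$ in general. The same rule is minimax at all these noise levels without knowing $\rho$. Unlike the lower bounds of Theorem 2, those of Theorem 3 use signals of low certainty.

### 5.4 The Order of the Stages

These lower bounds arise because the rule is fixed before the behavior of the main model is observed. For a given instance, consider $\pi_k(c,L)=\mathbb P(Y^S=k\mid C=c,L)$. The posterior is a function of $(C,L)$, so $X$ and $Y$ are independent given $(C,L)$. This rule therefore has the same errors $\mathrm{err}(y,c)$ as $Y^S$.

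Hence minimizing $\mathrm{Out}$ over rules, using the joint law of $(C,L,Y)$, gives $\mathrm{Out}\le R$. This is post-processing of the kind studied in [18, 19]. A stage fitted after the main model can thus reach the factor 1, while no rule fixed beforehand goes below $3/2$.

## 6 A Numerical Example

Take two classes and two cells, with $P_1=(0.9,0.1)$ and $P_2=(0.1,0.9)$. Table 1 evaluates Theorems 1 and 2.

**Table 1.** Factors for a bias-only model with 90% accuracy, rounded to two decimals. In the randomized rows, the last two entries are separate minima.

| Method | $F_{\rm out}$ | $F_{\rm in}$ | $F_{\rm deb}$ |
|---|---|---|---|
| No debiasing | 10 | 1 | 2 |
| Perfect calibration | 2 | 1.8 | 2 |
| Calibration, then temperature 2 | 4 | 1.2 | 1.6 |
| Randomized, $\Gamma=1/2$ | 1.5 | 1.40 | 1.40 |
| Randomized, $\Gamma=1$ | 2 | 1.18 | 1.18 |
| Randomized, $\Gamma=3$ | 4 | 1.03 | 1.03 |

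Calibration lowers the out-of-distribution factor from 10 to 2. Each further improvement in that column requires randomization.

## 7 Conclusions and Future Work

This paper determines the worst-case value of the calibration stage in EBD. Among deterministic rules, perfect calibration is optimal for out-of-distribution error, and calibration at temperature 2 is optimal for agreement with the intrinsic predictor. Randomization lowers the out-of-distribution factor to $3/2$, which no rule improves.

Our results assume exact posteriors and a known profile, and we report no experiments. The upper bounds do not cover test distributions that also change the residual bias, or bias-only models that see the signal. Finite-sample versions and the joint trade-off among all three factors remain open.

## Appendix A: Useful Notations and Lemmas

We omit the cell $c$ when it is fixed. Write $z_k=P_k\ell_k$, $Z=\sum_kz_k$ and $\ell_{-y}=\sum_{j\ne y}\ell_j$. For a set $A$ of labels, $\ell_A$ and $z_A$ denote sums over $A$. Note that $\mathbb P(X=x,Y=k)=z_k/K$.

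Let $M_{jy}=\mathbb P(Y^S=y\mid Y=j)$. By conditional independence, in every cell,

$$\sum_{x\in c:\ Y^S(x)=y}\ell_j(x)=M_{jy},\qquad\text{and}\qquad KR=\sum_{y\ne j}M_{jy}.\tag{1}$$

Let $\mathbf e_k$ be the $k$-th basis vector. For $y\ne j$ and $u\ge0$, put

$$t_{yj}(c,u)=1-\pi_y(c,u\mathbf e_y+\mathbf e_j).$$

Finally, let $\Gamma(\pi)$ be the least $\Gamma$ such that

$$(1-\pi_y(c,\ell))\,\ell_y\le\Gamma\,\ell_{-y}\quad\text{for all }c,y,\ell.\tag{2}$$

Set $\Gamma(\pi)=\infty$ if no finite $\Gamma$ works.

**Lemma A.1.** *Let $a_{yj}(c)\ge0$ and $\bar a=\max_{y\ne j}\sum_ca_{yj}(c)$.*

*(a) If $\sum_kz_k(1-\pi_k)\le\sum_{j\ne y}a_{yj}(c)\ell_j$ for all $c,y,\ell$, then $F_{\rm in}\le\bar a$.*

*(b) If $Z(1-\pi_y)\le\sum_{j\ne y}a_{yj}(c)\ell_j$ for all $c,y,\ell$, then $F_{\rm deb}\le\bar a$.*

*Proof.* Apply the hypothesis at each $x$ with $y=Y^S(x)$, and sum over $x$. The left side becomes $K\cdot\mathrm{In}$ or $K\cdot\mathrm{Deb}$. By (1), the right side becomes $\sum_{y\ne j}M_{jy}\sum_ca_{yj}(c)\le\bar aKR$. ∎

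**The test instance.** Fix a label $y$, a probability vector $w$ with $w_y=0$, numbers $u_c\ge0$, and $\theta\in(0,1)$ with $\theta u_c\le1$ for all $c$. Given $Y$, draw $X^S$ and $X^B=(C,H)$ independently, with $C\sim P_Y$, as follows.

- If $Y=y$, then $X^S=y$. In cell $c$, the bit $H$ equals 1 with probability $\theta u_c$.
- If $Y=j\ne y$, then $X^S=y$ with probability $\theta w_j$, and $X^S=j$ otherwise. The bit $H$ equals 1.

Then $Y^S=X^S$, $R=\theta/K$, and the certainty is $1/(1+\theta)$. At the input $(X^S,C,H)=(y,c,1)$ we have $\ell=\theta(u_c\mathbf e_y+w)$. Write $\pi^c=\pi(c,u_c\mathbf e_y+w)$. Counting only these inputs gives

$$\mathrm{err}(y,c)\ge\theta u_c(1-\pi^c_y),\qquad\mathrm{err}(j,c)\ge\theta w_j(1-\pi^c_j)\ge\theta w_j\pi^c_y,\tag{3}$$

$$\mathrm{Deb}/R\ge\sum_c\Big(P_y(c)u_c+\sum_jw_jP_j(c)\Big)(1-\pi_y^c).\tag{4}$$

**Lemma A.2.** *For every rule, all $y\ne j$ and all $u_c\ge0$,*

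$$F_{\rm in}\ge1+\sum_c\big(P_y(c)u_c-P_j(c)\big)\,t_{yj}(c,u_c),\tag{5}$$

$$F_{\rm deb}\ge\sum_c\big(P_y(c)u_c+P_j(c)\big)\,t_{yj}(c,u_c).\tag{6}$$

*Proof.* Use the test instance with $w=\mathbf e_j$ and any sufficiently small $\theta$. Then (6) is (4). For (5), substitute (3) into $K\cdot\mathrm{In}=\sum_{k,c}P_k(c)\,\mathrm{err}(k,c)$. ∎

**Lemma A.3.** *Every rule satisfies $F_{\rm out}=1+\Gamma(\pi)$ and $F_{\rm in},F_{\rm deb}\le1+\Gamma(\pi)$. If $F_{\rm deb}<\infty$, then $\Gamma(\pi)<\infty$.*

*Proof.* For the upper bounds, let $\Gamma=\Gamma(\pi)<\infty$. We have $\mathrm{err}(y,c)=\sum_{x\in c}\ell_y(1-\pi_y)$. Bound the summand by $\ell_y$ where $Y^S\ne y$, and by $\Gamma\ell_{-y}$ where $Y^S=y$. By (1),

$$\mathrm{err}(y,c)\le\sum_{j\ne y}M_{yj}+\Gamma\sum_{j\ne y}M_{jy}.\tag{7}$$

Averaging over $y$ gives $\mathrm{Out}\le(1+\Gamma)R$. Both left sides in Lemma A.1 are at most $\sum_{j\ne y}z_j+z_y(1-\pi_y)$. That lemma therefore applies with $a_{yj}=P_j+\Gamma P_y$, giving the other two upper bounds.

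For the lower bounds, first suppose that $\pi_y(c,\mathbf e_y)<1$ for some $c,y$. In the test instance with all $u_c=0$, every input of class $y$ has $\ell=\mathbf e_y$. Thus $\mathrm{Out}$ and $\mathrm{Deb}$ stay bounded away from zero as $\theta\to0$, and $F_{\rm out}=F_{\rm deb}=\Gamma(\pi)=\infty$.

Otherwise, $\Gamma(\pi)$ is the supremum of $u\,(1-\pi_y(c,u\mathbf e_y+w))$ over $c,y,u,w$. By (3) and (4),

$$F_{\rm out}\ge\Gamma(\pi),\qquad F_{\rm deb}\ge\Gamma(\pi)\min_{k,c}P_k(c).$$

It remains to gain the additive 1 when $\Gamma=\Gamma(\pi)<\infty$. Fix $c,y,u,w$ and another cell $c'$. Take $u_c=u$, $u_{c'}=1/\theta$, and zero in the other cells. By (2), $\pi_y^{c'}\ge1-\Gamma\theta$. Apply (3) to class $y$ in cell $c$ and to the other classes in cell $c'$. This gives

$$\mathrm{Out}/R\ge u(1-\pi^c_y)+1-\Gamma\theta.$$

Let $\theta\to0$ and take the supremum. ∎

Every lower bound in this appendix allows $\theta$ to be arbitrarily small. This proves the remark on certainty in Section 3.

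## Appendix B: Proof of Theorem 1

Put

$$v_{yj}(c)=\frac{P_j(c)q_y(c)}{P_y(c)q_j(c)}=\frac{b_j(c)/q_j(c)}{b_y(c)/q_y(c)}.$$

If $\pi^q$ predicts $k\ne y$, then $\ell_y\le v_{yk}\ell_k$, or equivalently $z_y\le(q_y/q_k)z_k$. Also, $t_{yj}(c,u)=1$ whenever $u<v_{yj}(c)$. Together these give $\Gamma(\pi^q)=\max_{c,\,y\ne j}v_{yj}(c)$, and Lemma A.3 yields the first formula.

For $F_{\rm in}$, the left side of Lemma A.1(a) is $\sum_{j\ne y}z_j$ when the prediction is $y$. When the prediction is $k\ne y$, it is $z_y+\sum_{j\ne y,k}z_j$. The lemma therefore applies with $a_{yj}=P_j\max\{1,q_y/q_j\}$. For the reverse inequality use (5), with $u_c\uparrow v_{yj}(c)$ if $q_y(c)>q_j(c)$, and $u_c=P_j(c)/P_y(c)$ otherwise.

For $F_{\rm deb}$, a prediction $k\ne y$ implies $Z\le\sum_{j\ne y}z_j+(q_y/q_k)z_k$. So Lemma A.1(b) applies with $a_{yj}=P_j(1+q_y/q_j)$. For the reverse inequality, let $u_c\uparrow v_{yj}(c)$ in (6). ∎

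## Appendix C: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Classwise calibration gives

$$\sum_{y\ne j}\mathbb E\Big[\frac{q_y}{q_j}\,\Big|\,Y=j\Big]=K\,\mathbb E\Big[\mathbf 1\{Y=j\}\frac{1-q_j}{q_j}\Big]=K\,\mathbb E[1-q_j]=K-1.$$

Theorem 1 then yields $F_{\rm deb}\le K$.

For the example, index labels and cells by $\mathbb Z_K$, and let $0<\eta<1/K$. Set

$$P_c(c)=1-(K-1)\eta,\qquad P_{c+1}(c)=(K-1)\eta-(K-2)\eta^2,$$

and $P_k(c)=\eta^2$ for all other $k$. This matrix is doubly stochastic, so $C$ is uniform and $b_k(c)=P_k(c)$.

Let $q_c(c)=1-(K-1)\eta$ and $q_k(c)=\eta$ for $k\ne c$. Then $q_k(k)=b_k(k)$, and the average of $b_k(c)$ over $c\ne k$ is $\eta$. Hence $q$ is classwise calibrated. As $\eta\to0$, Theorem 1 gives

$$F_{\rm out}\ge\frac{b_{c+1}(c)}{b_{c+2}(c)}\to\infty,\qquad F_{\rm deb}\ge1+P_{c+1}(c)\frac{q_c(c)}{q_{c+1}(c)}\to K.\qquad∎$$

*Proof of Proposition 2.* Let $N>2$ and $\eta=N^{-3/2}$. The raw logit $g$ takes each of the values $\pm\ln2$ with probability $(1-\eta)/2$, and in these cells the favored label has probability $4/5$. It takes each of the values $\pm\ln N$ with probability $\eta/2$, and in these cells the label is uniform. By Theorem 1, the logit $\beta g$ has

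$$F_{\rm deb}=1+(1-\eta)\Big(\tfrac45\,2^{-\beta}+\tfrac15\,2^{\beta}\Big)+\frac\eta2\big(N^\beta+N^{-\beta}\big).$$

At $\beta=1$ this tends to $9/5$ as $N\to\infty$.

The cross-entropy is strictly convex in $\beta$. The contribution of the first two cells is minimized at $\beta=2$. That of the other two has derivative at most $\eta\ln N\to0$ in absolute value. The minimizer therefore satisfies $\beta_N\to2$. Consequently the ECE tends to zero, while $F_{\rm deb}\ge N^{\beta_N-3/2}/2\to\infty$.

A Dirichlet calibrator has logit $h(g)=a_1\ln p_1-a_2\ln p_2+a_0$, where $(p_1,p_2)$ is the raw output. The cross-entropy is strictly convex in the four values of $h$, and is invariant under $h(g)\mapsto-h(-g)$. The average of $h(g)$ and $-h(-g)$ is $\frac{a_1+a_2}{2}g$. Hence the unique optimal logit is $\beta_Ng$. It is realized by a diagonal matrix with zero intercept, so the penalty does not change the optimum. ∎

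## Appendix D: Proofs of Theorem 2 and Corollary 1

By Lemma A.3, the constraint $F_{\rm out}\le1+\Gamma$ is equivalent to (2). This in turn says that $\pi_k\ge m_k$ for all $k$, where

$$m_k=(1-\Gamma\ell_{-k}/\ell_k)_+,$$

with $m_k=0$ if $\ell_k=0$. We first prove the following lemma.

**Lemma D.1.** *Let $\Gamma\ge\frac12$, and let $A$ be a nonempty set of labels with $m_k>0$ for all $k\in A$. Then $\sum_{k\in A}m_k\le1-\Gamma\ell_{A^c}/\ell_A$. In particular, $\sum_km_k\le1$.*

*Proof.* Normalize $\sum_k\ell_k=1$ and let $n=|A|$. Since $\sum_{k\in A}1/\ell_k\ge n^2/\ell_A$,

$$\sum_{k\in A}m_k\le n-\Gamma\Big(\frac{n^2}{\ell_A}-n\Big)=n-\Gamma n(n-1)-\Gamma n^2\frac{\ell_{A^c}}{\ell_A}.$$

Now use $n-n(n-1)/2\le1$ and $n^2\ge1$. ∎

**Feasibility.** At $\ell=\mathbf e_y+\mathbf e_j$, one of $1-\pi_y$ and $1-\pi_j$ is at least $\frac12$. For a deterministic rule, one of them equals 1. Hence $\Gamma\ge\frac12$, respectively $\Gamma\ge1$, is necessary. The constructions below show sufficiency.

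Applying (2) to both labels at $u\mathbf e_y+\mathbf e_j$ gives

$$t_{yj}(c,u)\ge(1-\Gamma u)_+,\qquad u\,t_{yj}(c,u)\le\Gamma.\tag{8}$$

For $p,p'>0$, let $\phi(p,p')=(p-\Gamma p')_+^2/(4\Gamma p)$. Maximizing a quadratic gives

$$\max_{u\ge0}(1-\Gamma u)_+(pu-p')=\phi(p,p'),\tag{9}$$

$$\max_{u\ge0}(1-\Gamma u)_+(pu+p')=p'+\phi(p,p').\tag{10}$$

The maximum in (9) is attained at a point with $pu\ge p'$. One may take $u=(p+\Gamma p')/(2\Gamma p)$ if $p>\Gamma p'$, and $u=p'/p$ otherwise.

**Part (i), lower bounds.** Substitute the first inequality of (8) into (5) and (6). In each cell, choose the maximizer of (9) or (10), respectively, with $(p,p')=(P_y(c),P_j(c))$. Both factors are then at least $1+\sum_c\phi(P_y(c),P_j(c))$.

**Part (i), construction for $F_{\rm in}$.** Give label $k$ probability $m_k$, and give the remaining probability to a label maximizing $z_k$. This is possible by Lemma D.1. For any $y$,

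$$\sum_kz_k(1-\pi_k)=\sum_{j\ne y}z_j+\sum_k\pi_k(z_y-z_k)\le\sum_{j\ne y}z_j+\sum_{k\ne y}m_k(z_y-z_k).\tag{11}$$

Consider $k\ne y$ with $m_k>0$ and $z_y>z_k$, and put $u=\ell_y/\ell_k$. Then $m_k\le1-\Gamma u$, so (9) gives $m_k(z_y-z_k)\le\ell_k\phi(P_y,P_k)$. The other terms of the last sum in (11) are nonpositive. Lemma A.1(a) therefore applies with $a_{yj}=P_j+\phi(P_y,P_j)$.

**Part (i), construction for $F_{\rm deb}$.** With the same $a_{yj}$, the hypothesis of Lemma A.1(b) is equivalent to

$$\pi_y\ge d_y:=\frac1Z\Big(z_y-\sum_{j\ne y}\ell_j\phi(P_y,P_j)\Big)\quad\text{for all }y.$$

Both $m_k$ and $d_k$ are invariant under rescaling of $\ell$. It thus suffices to show that $\sum_k\max\{m_k,d_k\}\le1$, since any leftover probability can be assigned to label 1.

Let $A=\{k:m_k>0,\ m_k\ge d_k\}$ and $D=\{k:d_k>m_k\}$. These sets are disjoint, and all other labels contribute zero. If $D$ is empty, use Lemma D.1. If $A$ is empty, use $d_k\le z_k/Z$.

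Otherwise, let $y^*$ maximize $P_y$ over $y\in D$, and put

$$\mu=\sum_{k\in A}m_k,\qquad u=\frac{\ell_D}{\ell_A},\qquad\Phi=\sum_{k\in A}\ell_k\phi(P_{y^*},P_k).$$

Lemma D.1 gives $\mu\le1-\Gamma u$. Apply (10) with $(p,p')=(P_{y^*},P_k)$, multiply by $\ell_k$, and sum over $k\in A$. Since $z_D\le P_{y^*}\ell_D$, we obtain

$$\mu(z_A+z_D)\le z_A+\Phi.$$

From $\mu\le1$ and the definition of $d_y$, we also have

$$\mu(Z-z_A-z_D)\le Z-z_A-z_D,\qquad Z\sum_{y\in D}d_y\le z_D-\Phi.$$

Adding these three inequalities gives $\mu+\sum_{y\in D}d_y\le1$, as required.

**Part (ii).** For a deterministic rule, (8) forces $t_{yj}(c,u)=1$ when $u<1/\Gamma$. In (5), let $u_c\uparrow1/\Gamma$ if $P_y(c)>\Gamma P_j(c)$, and take $u_c=P_j(c)/P_y(c)$ otherwise. This proves the lower bound.

For the construction, predict $k$ if $\ell_k>\Gamma\ell_{-k}$. Since $\Gamma\ge1$, at most one label qualifies. If none does, predict a label maximizing $z_k$. This rule satisfies (2).

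When the prediction is $k$, the left side of Lemma A.1(a) equals $\sum_{j\ne y}z_j+z_y-z_k$. The difference $z_y-z_k$ can be positive only if $k\ne y$ and $\ell_k>\Gamma\ell_{-k}\ge\Gamma\ell_y$. In that case it is at most $\ell_k(P_y/\Gamma-P_k)_+$. The lemma therefore applies with $a_{yj}=P_j+(P_y/\Gamma-P_j)_+$.

**Part (iii).** Fix $y\ne j$, and let $u_c^*=\sup\{u:t_{yj}(c,u)=1\}$. By (8), $u_c^*\in[1/\Gamma,\Gamma]$. Approaching these suprema in (6) gives

$$F_{\rm deb}\ge1+\sum_cP_y(c)u_c^*.$$

If $0<u<1/u_c^*$, the rule predicts $y$ at $u^{-1}\mathbf e_y+\mathbf e_j$, so $t_{jy}(c,u)=1$. Applying (6) with the two labels exchanged gives

$$F_{\rm deb}\ge1+\sum_cP_j(c)/u_c^*.$$

These two inequalities prove the lower bound.

For the construction, choose for each $y<j$ a minimizer $(u_{yj}(c))_c$ of the expression in (iii), and set $u_{jy}=1/u_{yj}$. Predict $y$ if $\ell_y>\sum_{j\ne y}u_{yj}\ell_j$. At most one label qualifies, because $u_{yj}u_{jy}=1$. If none does, predict label 1.

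Whenever the prediction differs from $y$, we have $\ell_y\le\sum_{j\ne y}u_{yj}\ell_j\le\Gamma\ell_{-y}$. Hence (2) holds, and Lemma A.1(b) applies with $a_{yj}=P_j+P_yu_{yj}$. This gives the stated value and completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* We may assume that $F_{\rm deb}<\infty$. Then $\Gamma(\pi)<\infty$ by Lemma A.3, so part (iii) applies with $\Gamma=\Gamma(\pi)$. By Cauchy–Schwarz,

$$\Big(\sum_cP_y(c)u_c\Big)\Big(\sum_c\frac{P_j(c)}{u_c}\Big)\ge\Big(\sum_c\sqrt{P_y(c)P_j(c)}\Big)^2,$$

which gives the lower bound. For $q\propto\sqrt b$ we have $q_y/q_j=\sqrt{P_y/P_j}$, and Theorem 1 gives equality. ∎

## Appendix E: Proof of Theorem 3

**The rule is well defined.** If all $L_k\le\frac12$, then $G(L_k)\le L_k$. If some $L_i>\frac12$, then $G(L_k)\le L_k/(2L_i)$ for $k\ne i$, and these bounds sum to $1-G(L_i)$. In both cases $\sum_kG(L_k)\le1$.

**Upper bounds.** For $\ell_y>0$, direct maximization shows that

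$$G(L_y)=\max_{0\le s\le1}\Big(s-\frac{s^2}{2}\frac{\ell_{-y}}{\ell_y}\Big).$$

Hence, for all $\ell$ and all $s\in[0,1]$,

$$\ell_y\pi_y^\star\ge s\,\ell_y-\frac{s^2}{2}\ell_{-y}.\tag{12}$$

Taking $s=1$ gives $\Gamma(\pi^\star)\le\frac12$. The claims about the three factors follow from Lemma A.3 and Theorem 2.

Now fix

$$\delta=\frac{\rho}{K-1},\qquad s=\frac{\delta}{1-\rho}<1,\qquad\text{so that}\quad2V=(K+1-s)\rho.$$

Let $a=\sum_{j\ne y}M_{yj}\le\rho$ and $a'=\sum_{j\ne y}M_{jy}\le(K-1)\rho$. Sum (12) over a cell, using the parameter 1 where $Y^S=y$ and the parameter $s$ elsewhere. By (1),

$$1-\mathrm{err}(y,c)\ge1-a-\frac{a'}2+sa-\frac{s^2}2(K-1-a').$$

The resulting bound on the error increases with $a$ and $a'$. Therefore

$$\mathrm{err}(y,c)\le(1-s)\rho+\frac{(K-1)\rho}{2}+\frac{s^2(K-1)(1-\rho)}{2}=V.$$

For $\pi^b$ we have $\Gamma(\pi^b)=1$, and (7) gives $\mathrm{err}(y,c)\le a+a'\le K\rho$.

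**Lower bound for all rules.** Fix a cell $c$ and $\lambda\in(0,1)$, and put $\tau=\rho-s\delta>0$. For each label $y$ we build an instance.

Let $X^B=(C,H)$. The bit $H$ is independent of $C$ given $Y$. It equals 1 with probability $\lambda$ when $Y=y$, and with probability 1 otherwise. For each $j\ne y$, the signal has three values that occur only under labels $y$ and $j$:

| Value | Probability given $y$ | Probability given $j$ | $Y^S$ | $\ell_y/\ell_j$ when $H=1$ |
|---|---|---|---|---|
| 1 | $\delta$ | $1-\rho$ | $j$ | $\lambda s$ |
| 2 | $\delta$ | $\lambda^2s\delta$ | $y$ | $1/(\lambda s)$ |
| 3 | $\tau$ | $\lambda\tau$ | $y$ | $1$ |

These values use mass at most 1 under $j$, and total mass $(K-1)(2\delta+\tau)=2V\le1$ under $y$. Put the remaining mass of each class on a value exclusive to that class. The intrinsic predictor then has error $\rho$ on class $y$, and at most $s\delta+\tau=\rho$ on each other class. Consequently, for every $y$,

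$$W(\pi)\ge\lambda\sum_{j\ne y}\Big[\delta\,t_{yj}(c,\lambda s)+\delta\,t_{yj}\big(c,\tfrac1{\lambda s}\big)+\tau\,t_{yj}(c,1)\Big].$$

For $u>0$ we have $t_{yj}(c,u)+t_{jy}(c,1/u)\ge1$, because both terms refer to the same likelihood vector up to scale. Summing the last display over $y$ gives

$$K\,W(\pi)\ge\lambda\binom K2(2\delta+\tau)=\lambda KV.$$

Letting $\lambda\uparrow1$ proves $W(\pi)\ge V$.

**Lower bound for calibrators.** Fix $c$, and choose $y$ minimizing $b_k(c)/q_k(c)$ over $k$. Then $v_{yj}(c)\ge1$ for all $j\ne y$, so $t_{yj}(c,u)=1$ for all $u<1$.

In the instance above, replace values 2 and 3 by a single value with probability $\rho$ given $y$ and $\sqrt\lambda\,\rho$ given $j$. Its intrinsic label is $y$, and its likelihood ratio when $H=1$ is $\sqrt\lambda<1$. Every class still has intrinsic error at most $\rho$.

The listed values now use mass $K\rho\le2V\le1$ under $y$. All of them are misclassified in cell $c$ when $H=1$, so $W(\pi^q)\ge\lambda K\rho$. Letting $\lambda\uparrow1$ completes the proof. ∎
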